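# Decision-based model selection without a consistent reference model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several models fitted to the same data recommend different decisions, and we want the one with the highest true reward. Den Boer and Sierag showed that this can be achieved asymptotically when a reference model is estimated consistently. We show, for i.i.d. data and a broad class of rewards, that consistency is unnecessary. It suffices that the error of the reference estimator stays below some constant with probability tending to one. The dimension and the decision rules are arbitrary, and the method needs no tuning. The condition cannot be weakened to boundedness in probability. We also prove a finite-sample bound whose dependence on the sample size, the number of models and the reliability of the reference estimator is optimal.

*Keywords:* Model selection; Data-driven optimization; Resampling; Minimax bounds

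## 1. Introduction

### 1.1. Motivation

When models are built to support a decision, it is natural to compare them by the rewards of the decisions they recommend. Den Boer and Sierag (2021) turned this principle into a method called DBMS. It simulates data from a fitted reference model, refits that model, and scores each recommendation under the new fit.

Their main result, Proposition 5, states that DBMS is *reward-consistent*: the reward of the selected decision approaches, in probability, that of the best recommended decision. It assumes that the refitted parameter converges to the truth, that the reward is continuous, and that all recommendations converge. Finite-sample guarantees and lower bounds are left open.

The first assumption excludes the situations in which selection matters most. A rich reference model may have too many parameters to be estimated consistently, and a simple one may be misspecified. In both cases the fit is only roughly right, and its errors may favor the decisions computed from the same data. We ask how little accuracy of the reference model is enough.

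### 1.2. Literature

*Evaluating data-driven decisions.* Bastani, Bastani, and McLaughlin (2026) describe the bias caused by scoring a policy under the model that produced it. Gupta, Huang, and Rusmevichientong (2024) remove such bias for structured classes of policies. For estimators of a Gaussian mean, Bellec and Zhang (2021) give selection guarantees under Lipschitz conditions. Baraud, Giraud, and Huet (2014) allow arbitrary estimators, with a bound that depends on how well they are approximated by linear spaces.

*Arbitrary rules.* The closest work is Feldman, Kale, Majid, and Talwar (2026). They estimate the mean of a bounded function chosen from the data by an arbitrary known rule. Their mean squared error is $O(d^{3/4}/n)$ for Gaussian data in dimension $d$, and for distributions on $d\le n$ points. On $d$ points they need only about $\sqrt d$ observations for constant error.

They combine multiplicative weights with *sample amplification*, which produces data that resemble a larger sample (Axelrod, Garg, Sharan, & Valiant, 2020). Steps 2 and 3 of our method and the telescoping argument in Proposition 2 adapt their scheme, with thresholded updates as in Hardt and Rothblum (2010).

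Their framework needs an amplifier for the family of distributions at hand. Axelrod, Garg, Han, Sharan, and Valiant (2024) construct amplifiers from estimators that are accurate on part of the sample. We assume accuracy on the full sample only. Step 1 bridges this gap. It has the form of the stochastic EM iteration (Celeux & Diebolt, 1985), but is used here to make a fit independent of data it has already seen.

*Lower bounds.* Elder (2016) uses error-correcting codes to make a data-dependent quantity hard to estimate, and Gastpar, Nachum, Shafer, and Weinberger (2024) prove related impossibility results. Our construction also borrows two ideas from information theory: fluctuations of the information density (Polyanskiy, Poor, & Verdú, 2010) and random marks on codewords (Li & Anantharam, 2021).

### 1.3. Contributions

We introduce an iterated version of DBMS, called IDBMS, and prove three results.

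1. IDBMS is reward-consistent if, for some unknown constant $B$, the error of the reference estimator is at most $B$ with probability tending to one (Theorem 1). The recommendations need not converge or be stable, and the dimension may grow arbitrarily fast. DBMS can fail under this condition.

2. Suppose that the reference estimator has error at most $\varepsilon\le1$ with probability $1-\delta$, and let $H=\min\{n\varepsilon^2,\log(1/\delta)\}$. With $K+1$ models, IDBMS loses more than a fixed fraction of $\varepsilon$ with probability $O(\log((K+1)H)/\sqrt H)$ (Theorem 2).

3. No method improves this order. Moreover, an error that is merely bounded in probability does not guarantee that any reward-consistent method exists (Theorem 3).

### 1.4. Organization of the paper

Section 2 gives the framework and the method, and Section 3 the analysis. Section 4 treats two applications, and Section 5 concludes. The appendix contains the construction behind the lower bound.

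## 2. Iterated decision-based model selection

### 2.1. Mathematical framework

The data $D=(y_1,\dots,y_n)$ are i.i.d. with law $P=P_{\theta^*}$, where $\theta^*$ lies in a possibly infinite-dimensional set $\Theta$. For a known function $g$, a decision $x\in\mathcal X$ and a law $q$, write
$$q[x]:=\int g(x,y)\,q(dy).$$
The reward of $x$ is $r(x):=P[x]$. Outcomes that depend on the action are covered when $y_i$ contains a randomly logged action, or one replication of a fixed design, and $g(x,y_i)$ is an unbiased score for $x$.

Model $k\in\{0,\dots,K\}$, with $K\ge1$, recommends $x^{(k)}(D)$. A *reference estimator* $\tau$ maps data to $\Theta$, and may take its values in a misspecified submodel. All these maps are arbitrary measurable functions that we can evaluate on data sets of size $n$. They may be randomized, in which case their seeds are drawn once and then held fixed.

A method that selects model $\hat k$ incurs the loss
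$$\mathrm{Gap}:=\max_{k}r\big(x^{(k)}(D)\big)-r\big(x^{(\hat k)}(D)\big).$$
This is the quantity in Proposition 5 of den Boer and Sierag (2021). We assume throughout that rewards have light tails, in the following sense.

**Assumption 1.** There is a class $\mathcal Q$ of laws, containing every $P_\theta$, such that for all $q\in\mathcal Q$, $x\in\mathcal X$ and $t\in\mathbb R$ we have $\mathrm{Var}_q\,g(x,\cdot)\le1$, and the tilted law $q_{t,x}(dy)\propto e^{tg(x,y)}q(dy)$ exists and belongs to $\mathcal Q$.

We measure the error of a fitted law $Q$ by
$$\Delta(Q):=\max\{\chi^2(Q\|P),\ \mathrm{KL}(P\|Q)\}.$$
Theorem 1 also uses a metric.

**Assumption 2.** There are a known metric $\mathrm{dist}$ on $\Theta$, possibly taking the value $\infty$, and a known nondecreasing $\psi:[0,\infty)\to[0,\infty)$ such that $\Delta(P_\theta)\le\psi(t)$ whenever $\mathrm{dist}(\theta,\theta^*)\le t$.

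Both assumptions hold in the following two settings.

- *Bounded rewards.* Here $|g|\le1$ on an arbitrary outcome space, and $\mathcal Q$ consists of all laws. The distance between two laws is the supremum norm of their log-likelihood ratio, and $\psi(t)=e^t-1$.
- *Gaussian problems.* Here $P_\theta=N(\theta,I_d)$, a decision is a pair $x=(\varphi,\alpha)$ with $\|\varphi\|\le1$, and $g(x,y)=\langle\varphi,y\rangle+\alpha$. The class $\mathcal Q$ is the location family, the metric is Euclidean, and $\psi(t)=e^{t^2}-1$.

The letters $c$ and $C$ denote positive absolute constants whose values may change.

### 2.2. The selection criterion

The method has three parameters: a radius $\rho>0$, a relative precision $\eta\in(0,1]$, and a positive integer $m\le n$. Put
$$N=m\rho^2,\qquad \kappa=\eta\rho,\qquad v=1+\rho^2,\qquad \ell=\log((K+1)N),\qquad \beta=\frac{v\ell}{\eta^4\sqrt N}.$$
We call the parameters *admissible* if $N\ge3$ and $\beta\le10^{-5}$. For admissible parameters, set
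$$T=\lceil e^{3N}\rceil,\qquad L=\lceil\sqrt N\rceil,\qquad u=\frac{1024\,v\ell}{\eta^2N}<1.$$
Write $D=(f,h)$, where $h$ consists of the last $m$ observations. Any seeds are regarded as part of $f$.

**Step 1 (refit repeatedly).** Let $\theta_0=\tau(f,h)$. For $t=1,\dots,T$, draw $h_t\sim P_{\theta_{t-1}}^m$ and set $\theta_t=\tau(f,h_t)$. Put $Q=P_{\theta_T}$.

**Step 2 (withdraw batches).** Draw $J$ uniformly from $\{0,\dots,L-1\}$ and let $z_0=h$. For $j=1,\dots,J$, mark each entry of $z_{j-1}$ independently with probability $u$. Move the marked entries to a batch $S_j$ and replace them by independent draws from $Q$. Call the result $z_j$.

**Step 3 (correct the fit).** Start from $q=Q$ and process $j=J,\dots,1$ in this order, skipping empty batches. Let $S_j[x]$ be the average of $g(x,\cdot)$ over $S_j$. If one of the decisions $x=x^{(k)}(f,z_j)$ satisfies
$$|S_j[x]-q[x]|>3\kappa/4,$$
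take the first such $x$ and replace $q$ by $q_{\pm\kappa/2,\,x}$, using the sign of $S_j[x]-q[x]$.

**Step 4 (select).** Choose the smallest index in
$$\arg\max_k\ q\big[x^{(k)}(D)\big].\tag{IDBMS}$$

For comparison, DBMS performs one round of Step 1 with $m=n$ and goes directly to Step 4.

## 3. Discussion and analysis

### 3.1. Why IDBMS works

Throughout this subsection the parameters are admissible. Let $G\subset\Theta$ be a measurable set that contains $\theta^*$ and satisfies $\Delta(P_\theta)\le\rho^2$ for all $\theta\in G$. Let $\mathcal A$ be the event that $\theta_0,\dots,\theta_T$ all lie in $G$.

#### 3.1.1. Repeated refitting forgets data

The fits in Step 1 form a Markov chain. If $\tau$ rarely fails, this chain loses track of its starting point long before it leaves $G$. The last fit is then still accurate, and $h$ can serve as a hold-out sample.

**Proposition 1.**

(a) *If $\mathbb P(\tau(D)\notin G)\le\delta$, then $\mathbb P(\mathcal A^c)\le\delta+Te^{N/2}\sqrt\delta$.*

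(b) *There are $G$-valued random variables $\tilde\theta$ and $\theta'$ such that $\tilde\theta=\theta_T$ on $\mathcal A$, the pair $(f,\theta')$ is independent of $h$, and the laws of $(f,h,\tilde\theta)$ and $(f,h,\theta')$ are within total variation distance $\exp(-e^N/2)$.*

**Proof.** (a) Let $F_f=\{h':\tau(f,h')\notin G\}$ and $p(f)=P^m(F_f)$, so that $\mathbb E\,p(f)\le\delta$. For $\theta\in G$, the Cauchy–Schwarz inequality gives
$$P_\theta^m(F_f)\le\sqrt{(1+\chi^2(P_\theta\|P))^m\,p(f)}\le e^{N/2}\sqrt{p(f)}.$$
Sum over the time of the first exit from $G$, and use $\mathbb E\sqrt{p(f)}\le\sqrt\delta$.

(b) Let $\tilde\tau$ equal $\tau$ when $\tau\in G$, and $\theta^*$ otherwise. Run Step 1 with $\tilde\tau$, using the same draws as the actual run until that run leaves $G$. Its last fit $\tilde\theta$ equals $\theta_T$ on $\mathcal A$. Given $f$, the modified fits form a Markov chain on $G$ whose kernel does not involve $h$.

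Take $\theta,\vartheta\in G$, and write $p_\theta,p_\vartheta,p_{\theta^*}$ for densities with respect to a common measure. By Jensen's inequality,
$$\int\sqrt{p_\theta p_\vartheta}\ \ge\ \mathbb E_P\frac{\sqrt{p_\theta p_\vartheta}}{p_{\theta^*}}\ \ge\ \exp\Big(-\tfrac12\mathrm{KL}(P\|P_\theta)-\tfrac12\mathrm{KL}(P\|P_\vartheta)\Big)\ \ge\ e^{-\rho^2}.$$
For the $m$-fold products this integral is at least $e^{-N}$. Any two densities satisfy $\int\min(p,p')\ge\frac12(\int\sqrt{pp'})^2$. Hence any two rows of the kernel are within total variation distance $1-e^{-2N}/2$.

By coupling, the laws after $T$ steps from any two starting points are within $(1-e^{-2N}/2)^T\le\exp(-e^N/2)$. Let $\theta'$ be the state after $T$ steps of the chain started at $\theta^*$ and run with fresh randomness. ∎

#### 3.1.2. A rough independent fit can be corrected

Each update in Step 3 brings $q$ closer to $P$, so there can be only a few updates. Since $z_1$ has almost the same law as $h$, the actual recommendations are misjudged about as rarely as those computed in Step 3.

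**Proposition 2.** *Fix $f$ and $Q\in\mathcal Q$ with $\Delta(Q)\le\rho^2$, and let $h\sim P^m$. The output $q$ of Steps 2 and 3 satisfies*
$$\mathbb P\Big(\max_k\big|q[x^{(k)}(f,h)]-P[x^{(k)}(f,h)]\big|>\kappa\Big)\le C\beta.$$

**Proof.** For $q\in\mathcal Q$, the second derivative of $t\mapsto\log\mathbb E_qe^{tg(x,\cdot)}$ is a variance under $q_{t,x}$, and so is at most one. Thus $g(x,\cdot)$ is sub-Gaussian under $q$ with variance parameter one, and
$$\mathrm{KL}(P\|q_{t,x})\le\mathrm{KL}(P\|q)-t\,(P[x]-q[x])+t^2/2.\tag{1}$$
The left side is nonnegative. Taking $q=Q$ and optimizing over $t$ gives $|P[x]-Q[x]|\le\sqrt2\rho$.

*Batches.* Call $S_j$ *reliable* if it is nonempty and $|S_j[x]-P[x]|\le\kappa/4$ for all $x=x^{(k)}(f,z_j)$. Fix $j\le L$. The entries of $z_{j-1}$ are i.i.d. with law $P_j=(1-w)P+wQ$, where $w\le Lu\le2048\eta^2\beta$. Given $z_j$ and the marked positions, the entries of $S_j$ are still i.i.d. with law $P_j$.

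For each $x$ we have $|P_j[x]-P[x]|\le\sqrt2w\rho\le\kappa/8$. Hoeffding's lemma, applied to the two component means, shows that $g(x,\cdot)$ is sub-Gaussian under $P_j$ with parameter $1+\rho^2/2\le v$.

The expected batch size is $um=1024v\ell/\kappa^2\ge1024\ell$. Distinguishing whether $|S_j|\ge um/2$, we find
$$\mathbb P(S_j\text{ is unreliable})\le e^{-um/8}+2(K+1)\exp\Big(-\frac{um\kappa^2}{256v}\Big)\le3(K+1)e^{-4\ell}\le N^{-4}.$$
So a run on $h$ of depth at most $L$ has only reliable batches, except with probability $1/N$.

*Progress.* Let $\mathrm{err}(q,z)$ be the indicator that $|q[x]-P[x]|>\kappa$ for some $x=x^{(k)}(f,z)$. Suppose that $S_j$ is reliable. Then $\mathrm{err}(q,z_j)=1$ forces an update. At any update, $P[x]-q[x]$ exceeds $\kappa/2$ in absolute value and has the sign of the tilt. By (1), the update lowers $\mathrm{KL}(P\|q)$ by at least $\kappa^2/8$.

*Telescoping.* Let $q_j(z)$ be the random output of Steps 2 and 3 with input $z$ and depth $J=j$. Put
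$$V(q)=\min\{\mathrm{KL}(P\|q),\rho^2\},\qquad V_j=\mathbb E\,V(q_j(h)),\qquad e_j=\mathbb E\,\mathrm{err}(q_j(h),h).$$
A run of depth $j+1$ on $h$ draws $(z_1,S_1)$, makes a run of depth $j$ on $z_1$, and then processes $S_1$. If all batches are reliable, the divergence never exceeds $\rho^2$, and
$$V(q_{j+1}(h))\le V(q_j(z_1))-\tfrac{\kappa^2}{8}\,\mathrm{err}(q_j(z_1),z_1).\tag{2}$$
Both sides of (2) always lie in $[-\rho^2,\rho^2]$.

The law of $z_1$ is $((1-u)P+uQ)^m$. Since $u\sqrt N=1024\eta^2\beta\le1$, its $\chi^2$-divergence from $P^m$ is at most $(1+u^2\rho^2)^m-1\le2u^2N$. Its total variation distance from $P^m$ is therefore at most $1024\eta^2\beta$. Take expectations in (2) and replace $z_1$ by $h$ on the right. This gives
$$V_{j+1}\le V_j-\tfrac{\kappa^2}{8}e_j+2\rho^2\big(N^{-1}+1024\eta^2\beta\big).$$
Summing over $j<L$, with $V_0\le\rho^2$ and $V_L\ge0$, yields
$$\frac1L\sum_{j<L}e_j\le\frac8{\eta^2}\Big(\frac1L+\frac2N+2048\eta^2\beta\Big)\le C\beta.$$
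The left side is the probability in the statement, because $J$ is uniform. ∎

The two propositions combine as follows.

**Proposition 3.** *IDBMS satisfies $\mathbb P(\mathcal A\cap\{\mathrm{Gap}>2\kappa\})\le C\beta$.*

**Proof.** If all $K+1$ scores are within $\kappa$ of the true rewards, then $\mathrm{Gap}\le2\kappa$. On $\mathcal A$ the method uses $Q=P_{\tilde\theta}$. By Proposition 1(b), replacing $\tilde\theta$ by $\theta'$ changes the probability of a larger scoring error by at most $\exp(-e^N/2)\le\beta$. Now apply Proposition 2 conditionally on $(f,\theta')$. ∎

### 3.2. Alternatives to IDBMS

*DBMS.* Take a Gaussian problem with $d=n$, $\|\theta^*\|=1$ and $\alpha=0$. The sample mean $\bar y$ has error tending to one. Let model 0 recommend $\bar y/\|\bar y\|$, and let model 1 recommend a fixed vector that happens to be $\theta^*$. Their rewards tend to $1/\sqrt2$ and $1$, but their DBMS scores tend to $\sqrt2$ and $1$. So the gap of DBMS tends to $1-1/\sqrt2$. By Theorem 1 below, that of IDBMS tends to zero.

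*Methods that do not rerun the models.* Draw $\theta^*$ uniformly from $\{\pm n^{-1/2}\}^n$. Let two models, in random order, recommend $\theta^*$ and a draw from its posterior. Given the data, these two vectors are exchangeable. A method that sees only the data and the recommendations therefore picks the posterior draw with probability $1/2$. Its loss then tends to a positive constant.

*Sample splitting.* If an accurate estimator that ignores $h$ is available, Step 1 can be skipped. Its failure probability is then simply added to the bound of Proposition 2. Accuracy at sample size $n$ does not provide such an estimator, and Theorem 3 shows that the optimal dependence on the failure probability is then entirely different.

### 3.3. Consistency

We first remove the tuning parameters. For $j=1,2,\dots$, define *level $j$* by
$$\rho_j^2=1+\psi(3j),\qquad\eta_j=\frac1{j\rho_j},$$
with $m_j$ the least integer for which $N\ge3$ and $\beta\le10^{-5}2^{-j}$. These parameters do not depend on $n$.

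Run IDBMS at every level with $m_j\le n$ and $T\le n$. Since $m_j\ge4^j$, there are $O(\log n)$ such levels. *Accept* level $j$ if all its fits in Step 1 lie within distance $2j$ of $\tau(D)$. Return the selection of the highest accepted level, or model 0 if there is none. We call this method *self-tuned IDBMS*.

In the next theorem $K$ and $\psi$ are fixed. Everything else, including the outcome space, $\Theta$, $\theta^*$, $g$ and the decision rules, may change with $n$.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Suppose that, for some constant $B$,*
$$\mathbb P\big(\mathrm{dist}(\tau(D),\theta^*)\le B\big)\to1\qquad\text{as }n\to\infty.\tag{3}$$
*Then self-tuned IDBMS satisfies $\mathrm{Gap}\to0$ in probability. In particular, if some model's recommendation is asymptotically optimal over $\mathcal X$, so is the selected one.*

**Proof.** Fix an integer $i\ge\max\{B,1\}$. Apply Proposition 1(a) at level $i$, with $G$ the closed ball of radius $i$ around $\theta^*$. The values $N$ and $T$ are fixed, and $\mathbb P(\tau(D)\notin G)\to0$. So with probability tending to one all fits lie in $G$, and level $i$ is accepted.

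Now let $j\ge i$. If the event in (3) occurs and level $j$ is accepted, then all fits of that level lie within $3j$ of $\theta^*$. Apply Proposition 3 with $G$ the ball of radius $3j$ and $\kappa=1/j$. The probability that these two events occur and level $j$ has a gap above $2/j$ is at most $C2^{-j}$. Summing over $j\ge i$ gives
$$\limsup_{n\to\infty}\mathbb P(\mathrm{Gap}>2/i)\le C2^{-i}.$$
Since $i$ can be taken arbitrarily large, the first claim follows. The second follows from the definition of the gap. ∎

A consistent estimator satisfies (3) for every $B>0$, and $\tau$ may be taken to be the resampled estimator of DBMS. Within the framework of Section 2.1, Theorem 1 thus gives the conclusions of Proposition 5 of den Boer and Sierag under strictly weaker hypotheses.

### 3.4. Finite-sample performance

**Theorem 2.** *Let Assumption 1 hold, and let $\varepsilon>0$, $\delta\in[0,1)$ and $\eta\in(0,1]$. Suppose that*
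$$\mathbb P\big(\Delta(P_{\tau(D)})\le\varepsilon^2\big)\ge1-\delta\tag{4}$$
*and that $H:=\min\{n\varepsilon^2,\log(1/\delta)\}\ge3$. Then IDBMS with $\rho=\varepsilon$ and $m=\lfloor H/(8\varepsilon^2)\rfloor$ satisfies*
$$\mathbb P(\mathrm{Gap}>2\eta\varepsilon)\le C\,\frac{(1+\varepsilon^2)\log((K+1)H)}{\eta^4\sqrt H}.\tag{5}$$
*The parameters are admissible whenever the right side is below one.*

**Proof.** We may assume that the right side is below one. For large $C$, this implies $H\ge48(1+\varepsilon^2)$. Hence $1\le m\le n$ and $3\le H/16\le N\le H/8$. It follows that $\beta$ is at most four times the fraction in (5), so the parameters are admissible.

Take $G=\{\theta:\Delta(P_\theta)\le\varepsilon^2\}$. Since $\delta\le e^{-H}$, Proposition 1(a) gives
$$\mathbb P(\mathcal A^c)\le e^{-H}+2e^{7N/2-H/2}\le3e^{-H/16}.$$
Adding the bound of Proposition 3 proves (5). ∎

Scoring decisions directly under $P_{\tau(D)}$ guarantees a gap of order $\varepsilon$. For fixed $K$, $\varepsilon\le1$ and large $H$, Theorem 2 improves this to
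$$\mathrm{Gap}=O\big(\varepsilon H^{-1/8}(\log H)^{1/4}\big)\quad\text{with probability at least }0.99.\tag{6}$$

The next result shows that the slow decay in $\delta$ in (5) is unavoidable. It applies to all selection methods, including those that know the decision rules completely and have unlimited computing power.

**Theorem 3.** *There are absolute constants $c>0$ and $H_0$ with the following properties.*

(a) *Let $n,K\ge1$, $\varepsilon\in(0,1]$ and $\delta\in[0,1)$ satisfy $H\ge H_0$. There is a Gaussian problem with a finite set of possible $\theta^*$, each satisfying (4), in which every selection method has, for one of these $\theta^*$,*
$$\mathbb P(\mathrm{Gap}>c\varepsilon)\ge c\min\Big\{1,\frac{\log((K+1)H)}{\sqrt H}\Big\}.$$

(b) *There is a sequence of Gaussian problems with $K=1$ and finite sets of possible $\theta^*$, such that $\mathbb E\exp(t\|\tau(D)-\theta^*\|^2)$ is bounded uniformly in $n$ and $\theta^*$ for every $t>0$. Yet for every $n$, every selection method has $\mathbb P(\mathrm{Gap}>c)\ge c$ for some $\theta^*$.*

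The proof is in the appendix. For each fixed small $\eta$, part (a) matches (5) up to a constant factor. Part (b) shows that (3) cannot be replaced by $\mathrm{dist}(\tau(D),\theta^*)=O_P(1)$, even with very light tails.

### 3.5. Further remarks

Den Boer and Sierag allow arbitrary fixed designs and norms, so their setting is broader than ours. Some restriction on the design is needed for Theorem 1. Suppose that we see one Bernoulli($\theta_i$) outcome $y_i$ for each of $n$ products. The data have the same law when all $\theta_i=1/2$ as when the $\theta_i$ are drawn uniformly from $\{1/4,3/4\}$. The constant estimate $1/2$ has bounded error for each product in both cases. However, the reward $n^{-1}\sum_i\theta_iy_i$ tends to $1/4$ in the first case and to $5/16$ in the second. It cannot be consistently compared with a sure reward of $9/32$.

Self-tuned IDBMS uses $O(n\log n)$ refits. Theorem 2 uses $O(e^{3H/8})$ refits and $O(\sqrt H)$ calls to each decision rule. Increasing $\delta$ reduces this cost at the expense of a weaker bound. The constants have not been optimized and are too large for practical use.

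## 4. Illustrations

### 4.1. Assortment optimization

*Setting.* An observation consists of a customer's features, the assortment offered and the choice made. A known logging policy offers each feasible assortment with probability at least $\pi_0>0$, and revenues lie in $[0,1]$. A decision assigns an assortment to each feature vector. Multiplied by $\pi_0$, the inverse-propensity revenue score is a function $g$ with values in $[0,1]$.

*Outcome.* Let the reference be a multinomial logit model, together with a known or fitted feature distribution. Suppose that, with probability tending to one, the fitted density of an observation is within a constant factor of the true one. Then Theorem 1 gives reward-consistency for the *true* revenue, however the competing policies were trained. The logit model need not be correct.

### 4.2. Linear rewards with many parameters

*Setting.* Consider a Gaussian problem in which $\theta^*$ has at most $s$ nonzero coordinates. Let $\tau$ be least squares over such vectors. Its error is at most $2\max_{|S|\le2s}\|(\bar y-\theta^*)_S\|$. A union bound gives (4) with $\varepsilon^2=Cs\log(ed)/n$ and $\delta=(ed)^{-s}$, provided that $\varepsilon\le1$.

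*Outcome.* Here $H=s\log(ed)$. By (6), the gap is of order $H^{3/8}(\log H)^{1/4}/\sqrt n$, while the bound on the estimation error is of order $H^{1/2}/\sqrt n$. The decisions need not be sparse. The same bound holds for rewards with $|g|\le1$.

Without sparsity, and for $d\le cn$, the sample mean gives $H=d$. This recovers the rate $d^{3/8}/\sqrt n$ of Feldman et al. (2026), in probability and up to the logarithm. In general, Theorem 2 replaces their dimension $d$ by the value $H$ of any available estimator. Their results also cover regimes in which no estimator has bounded error.

## 5. Concluding remarks

A reference model does not have to converge to the truth to support decision-based model selection. An error that eventually stays below a constant is enough, while an error that is only bounded in probability is not. In finite samples, the attainable confidence is governed by $\min\{n\varepsilon^2,\log(1/\delta)\}$, whatever the dimension.

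Two questions remain open. Our lower bound concerns a fixed relative precision, so it does not show that the factor $\eta^{-4}$ in (5), or the exponent $1/8$ in (6), is optimal. We also do not know whether (5) can be attained with a number of refits that is polynomial in $H$.

## Appendix A. A hard selection problem

**Proposition 4.** *There is an absolute constant $M_0$ such that the following holds for all $M\ge M_0$, $a>0$ and $n,K\ge1$. For a number $p\in(0,1)$ depending only on $a$, there is a Gaussian problem with $d=\lceil M/p\rceil$ and $\theta^*\in\{\pm a/(2\sqrt n)\}^d$ such that:*

(i) *for every $\theta^*$, the variable $n\|\tau(D)-\theta^*\|^2/a^2$ is a sum of $d$ independent $[0,1]$-valued variables and has mean at most $M$;*

(ii) *every selection method has, for some $\theta^*$,*
$$\mathbb P\big(\mathrm{Gap}\ge0.15\,a\sqrt{M/n}\big)\ge c\min\Big\{1,\frac{\log((K+1)M)}{\sqrt M}\Big\}.$$

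**Proof.** We may assume $K\le e^{\sqrt M}$, by letting any further models copy model 0. Give $\mu=\sqrt n\,\theta^*$ the uniform prior on the vertices $\{\pm a/2\}^d$. The statistic $Y=\sqrt n\,\bar y\sim N(\mu,I_d)$ is sufficient.

Given $Y$, let $w(\nu)$ be the posterior probability of the vertex $\nu$, let $b$ be the posterior mean, and let $\mu'$ be a fresh posterior draw. Set
$$p=\mathbb P(\mu_1'\ne\mu_1),\qquad R^2=a^2dp,\qquad\tau(D)=b/\sqrt n.$$
Note that $M\le dp\le2M$.

*Distances.* The variables $(b_i-\mu_i)^2/a^2$ are independent, lie in $[0,1]$ and have mean $p/2$. By symmetry, this also holds given $\mu$, which proves (i). The variable $\|\mu'-\mu\|^2/a^2$ is binomial with parameters $d$ and $p$. Chernoff bounds give
$$\mathbb P\big(\|b-\mu\|^2\notin[0.4R^2,0.6R^2]\big)\le2e^{-M/200},\qquad\mathbb P\big(\|\mu'-\mu\|^2<0.9R^2\big)\le e^{-M/200}.\tag{7}$$

*Typical vertices.* Let $I(\nu)=-\log w(\nu)$. Then $I(\mu)$ is a sum of $d$ independent copies of $\log(1+e^\Lambda)$, where $\Lambda\sim N(-a^2/2,a^2)$. The density of $\Lambda$ is $e^{-\lambda/2}f_0(\lambda)$, with $f_0$ even and decreasing on $[0,\infty)$. Hence
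$$p=\mathbb E\frac{e^\Lambda}{1+e^\Lambda}\ge\frac12\int e^{-|\lambda|/2}f_0(\lambda)\,d\lambda.$$
Since $\log^2(1+e^\lambda)e^{-\lambda/2}\le12e^{-|\lambda|/4}$, we obtain
$$\mathbb E\log^2(1+e^\Lambda)\le12\int e^{-|\lambda|/4}f_0(\lambda)\,d\lambda=24\int e^{-|\lambda|/2}f_0(2\lambda)\,d\lambda\le48p.$$
So $\mathrm{Var}\,I(\mu)\le96M$. Also $\bar I:=\mathbb EI(\mu)\ge dp\ge M$, because $\log(1+t)\ge t/(1+t)$.

Put $W=400\sqrt M$, and call $\nu$ *typical* if $|I(\nu)-\bar I|\le W/4$. By Chebyshev's inequality, $\mu$ is atypical with probability at most $0.01$. This probability is also the expected $w$-mass of the atypical vertices. So the typical vertices have $w$-mass at least $3/4$, except with probability $0.04$.

*The decision rules.* The interval $\mathcal W=[\bar I-W/2,\bar I+W/2]$ lies in $[0,\infty)$ for large $M_0$. Given $\mu$, and independently of the data, attach independent marks $\xi_\nu$ to the vertices. The mark $\xi_\mu$ is uniform on $\mathcal W$, and all other marks are standard exponential. Given the data and the marks, the posterior of $\mu$ is proportional to the score
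$$s(\nu)=w(\nu)\,e^{\xi_\nu}\,\mathbf 1\{\xi_\nu\in\mathcal W\}.$$
For $\nu\ne\mu$ and $t>0$ we have
$$\mathbb P(s(\nu)\ge t\mid\mu,Y)\le w(\nu)/t.\tag{8}$$

Let $\mathcal L$ be the set of vertices with $s(\nu)\ge10/K$ and $\|\nu-b\|\le R$. If there are more than $K$ of them, let $\mathcal L$ be empty instead. Model 0 proposes the point $b$. Models $1,\dots,K$ propose the members of $\mathcal L$, padded with copies of $b$.

A proposal $z$ stands for the decision with $\varphi=(z-b)/R$ and $\alpha=(\|b\|^2-\|z\|^2)/(2R\sqrt n)$. Its reward is
$$\frac{\|b-\mu\|^2-\|z-\mu\|^2}{2R\sqrt n}.\tag{9}$$

*The truth is often listed but uncertain.* Let $\mathcal E$ be the event that:

- $\mu$ is typical and $\|\mu-b\|\le R$;
- fewer than $K$ other vertices have score at least $10/K$;
- the scores of the other vertices sum to at least $W/16$.

By (8) and Markov's inequality, the second condition fails with probability at most $0.1$.

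For the third, condition on a pair $(\mu,Y)$ for which $\mu$ is typical and the typical vertices have mass at least $3/4$. Then $w(\mu)\le e^{-W/4}\le1/4$, so the other typical vertices have mass at least $1/2$. For each of them, the variable
$$s(\nu)\,\mathbf 1\{I(\nu)-W/4\le\xi_\nu\le I(\nu)\}$$
lies in $[0,1]$ and has mean $w(\nu)W/4$. These variables are independent. Their sum has mean at least $W/8$ and variance at most its mean, so it is below $W/16$ with probability at most $32/W$. Together with (7), this gives $\mathbb P(\mathcal E)\ge1/2$ for large $M_0$.

The event $\mathcal E$ does not involve $\xi_\mu$. On $\mathcal E$, given everything but $\xi_\mu$, the variable $\log s(\mu)=\xi_\mu-I(\mu)$ is uniform on an interval of length $W$ that contains $[-W/4,W/4]$. Therefore
$$\mathbb P\Big(\mathcal E\cap\Big\{\frac{10}K\le s(\mu)\le\frac W{16}\Big\}\Big)\ge\frac{\log(KW/160)}{2W}\ge\frac{\log((K+1)M)}{1600\sqrt M}=:\gamma.\tag{10}$$
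On this event, $\mu$ belongs to $\mathcal L$ and has posterior probability at most $1/2$.

*Every method errs.* Let $z^*=\mu$ if $\mu\in\mathcal L$, and $z^*=b$ otherwise. Consider any method that sees the data and the marks, and let $\hat z$ be the proposal it selects. Let $\pi$ be the largest posterior probability of a value of $z^*$. Conditionally, $\hat z\ne z^*$ has probability at least $1-\pi$. The values of $z^*$ with posterior probability at most $1/2$ have total mass at most $2(1-\pi)$. By (10), it follows that $\mathbb P(\hat z\ne z^*)\ge\gamma/2$.

By (7) and (8), the following holds except with probability $(2+K/10)e^{-M/200}$: we have $\|b-\mu\|^2\in[0.4R^2,0.6R^2]$, and every $\nu\in\mathcal L\setminus\{\mu\}$ satisfies $\|\nu-\mu\|^2\ge0.9R^2$. In that case (9) shows that $\hat z\ne z^*$ implies
$$\mathrm{Gap}\ge0.15R/\sqrt n\ge0.15\,a\sqrt{M/n}.$$
Since $K\le e^{\sqrt M}$, the exceptional probability is at most $\gamma/4$ for large $M_0$. So every method has a gap of this size with probability at least $\gamma/4$.

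In particular, this holds for the method that minimizes the posterior probability of such a gap. Hence there is a value of the marks for which the conditional Bayes risk is at least $\gamma/4$. Fixing this value gives deterministic decision rules that satisfy (ii). Property (i) is unaffected, because $\tau$ does not use the marks. ∎

**Proof of Theorem 3.** (a) For $\varepsilon\le1$, the inequality $\|\tau(D)-\theta^*\|^2\le\varepsilon^2/2$ implies $\Delta(P_{\tau(D)})\le\varepsilon^2$.

If $H=\log(1/\delta)$, apply Proposition 4 with $M=3H$ and $a^2=n\varepsilon^2/(4M)$. By a Chernoff bound, the sum in (i) exceeds $2M$ with probability at most $e^{-M/3}=\delta$. So (4) holds.

If $H=n\varepsilon^2$, take $a=1$, so that $p$ is an absolute constant, and take $M=pH/4$. Then $d\le H/2$, and the squared error is always at most $d/n\le\varepsilon^2/2$. Again (4) holds.

In both cases $M$ is a constant multiple of $H$, and $a\sqrt{M/n}$ is a constant multiple of $\varepsilon$. The claim follows from (ii).

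(b) Take $K=1$, $M=M_0$ and $a=\sqrt n$. By (i),
$$\mathbb E\exp(t\|\tau(D)-\theta^*\|^2)\le\exp(M_0(e^t-1)).$$
By (ii), every method has a gap of at least $0.15\sqrt{M_0}$ with probability bounded away from zero. ∎
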